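\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\SeqShare}{\textsc{SeqShare}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{psketch}{\par\noindent\textit{Proof Sketch.}\ }{\hfill$\square$\par\medskip}

\title{The Worst-Case Price of Shapley Fairness\\ in Temporal Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a temporal cooperative game, the worth created by a group depends on its order of arrival. \citet{GDN} showed that an online reward-sharing mechanism cannot always both average to the extended Shapley value and make an optimal order best for every agent (I4OA), even in convex or simple games. We determine the exact worst-case size of this conflict, for monotone nonnegative games and nonnegative rewards. The \emph{gap} of a game is the least total violation of I4OA by a Shapley-fair mechanism, and $v^*$ is the optimal worth. Among games with $n\ge2$ agents in which I4OA alone is achievable, the largest gap is $(n-2)v^*$, and a simple game attains it. If the game is also convex, the gap is at most $e\,v^*$. If convexity extends to the first arrival (\emph{full convexity}), then I4OA alone is always achievable and the gap is at most $(e-1)v^*$. The constants $e$ and $e-1$ are best possible as the number of agents grows. Every fully convex game also has an exactly Shapley-fair mechanism under which the optimal order pays each agent at least one sixth of her best reward over all orders. Finally, we give a necessary and sufficient condition for the gap of a game to be zero.
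\end{abstract}

\section{Introduction}

Consider regional carriers that connect, one at a time, to a shared freight network. A carrier designs its routes on the day it connects, so it adds more when more partners are already in place. These benefits are not symmetric. A trucking firm may gain a great deal from following a port operator, while the port gains little from following the trucking firm. The coordinator of the network must hand out each gain as it appears, and cannot take payments back. She wants every carrier to prefer the most productive order. She also wants each carrier's reward, averaged over orders, to equal its average contribution.

\citet{GDN} model such situations as \emph{temporal cooperative games} (TCGs). The rules on payments are \emph{sequential efficiency} (SE) and \emph{online individual rationality} (OIR). The coordinator's first wish is \emph{incentive for optimal arrival} (I4OA), and we call the second \emph{Shapley fairness}. They prove that SE, OIR and I4OA characterize a class of mechanisms, \SeqShare{}, which is nonempty exactly when the game is \emph{basis-satisfiable}. Their central result is that \SeqShare{} may contain no Shapley-fair member, even if the game is convex or simple.

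That result rests on a necessary condition and on three-agent games that violate it. It does not say which games allow both wishes, or how much must be given up in the others. We answer both questions. The measure we use is the \emph{gap}: the least total amount, over Shapley-fair mechanisms, by which the agents' rewards at the optimal order fall short of their best rewards. The earlier impossibility says that the gap can be positive. Table~\ref{tab:results} gives its exact worst case.

\begin{table}[h]
\centering
\caption{The gap as a multiple of the optimal worth $v^*$. The last two rows range over all $n$.}
\label{tab:results}
\begin{tabular}{lcc}
\toprule
Class of TCGs & \citet{GDN} & Supremum (Theorem~\ref{thm:main})\\
\midrule
Basis-satisfiable, $n\ge2$ agents & can be positive & $n-2$\\
Simple and basis-satisfiable, $n\ge2$ agents & can be positive & $n-2$\\
Convex and basis-satisfiable & can be positive & $e$\\
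Fully convex & not treated & $e-1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

All games below are monotone and nonnegative, and all mechanisms are nonnegative and satisfy SE and OIR.
\begin{itemize}
\item We describe all average reward vectors of \SeqShare{}. This gives a necessary and sufficient condition for I4OA and Shapley fairness to coexist (Theorem~\ref{thm:criterion}). The earlier necessary condition is not sufficient (Example~\ref{ex:insufficient}).
\item The definition of convexity in \citet{GDN} does not constrain the first arrival. We show that games which are also convex at the first arrival, the \emph{fully convex} games, are always basis-satisfiable (Proposition~\ref{prop:basis}).
\item Our main result proves the matching upper and lower bounds in Table~\ref{tab:results} (Theorem~\ref{thm:main}). Among basis-satisfiable games, the conflict grows linearly with $n$ for simple games and stays bounded for convex ones.
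\item In fully convex games, Shapley fairness can be kept exactly while I4OA holds within a factor $6$ for each agent, with no outside money. No factor below $e$ works for all such games (Theorem~\ref{thm:agent}).
\end{itemize}

\subsection{Related Work}

Order-dependent worth and the extended Shapley value are due to \citet{NR}; see \citet{SB} for a different value. The closest work is \citet{GDN}, whose model and axioms we adopt. To our knowledge, no quantitative form of their impossibility was known. When worth depends only on the set of agents present, online sharing and arrival incentives have been studied by \citet{Ge}, \citet{Aziz} and \citet{Lim}. In that setting all full orders have the same worth. Proposition~\ref{prop:basis} extends the theorem of \citet{Shapley} that the marginal vectors of a convex game lie in its core. Measuring a conflict by the subsidy that removes it follows the cost of stability of \citet{Bachrach}. \citet{CT} use such subsidies in a dynamic cost-sharing problem with order-independent costs.

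Several of our tools have well-known ancestors. Theorem~\ref{thm:criterion} is in the style of the reduced-form theorem of \citet{Border}. Its decomposition into priority rules follows the greedy method of \citet{Edmonds}; see also \citet{CDW}. The random order in Lemma~\ref{lem:covers} uses first-come rounding, as in online contention resolution \citep{FSZ}. Lemma~\ref{lem:tree} adapts the multiscale variance argument of \citet{Drucker} and \citet{QV}. Its analogue for pairs is the known fact that acyclic digraphs need not have directed cuts with much more than a quarter of the edges \citep{TW,Alon}.

\section{Preliminaries}

Let $N$ be a set of $n\ge2$ agents, and let $\Pi$ be the set of nonempty sequences of distinct agents. The agents of $\pi$ form the set $P(\pi)$, its first agent is $\pi(1)$, and $\pi$ is \emph{full} if $P(\pi)=N$. We write $\pi+i$ for $\pi$ followed by $i$, and $\pi_i$ for the part of $\pi$ before $i$. The notation $\pi'\sqsubseteq\pi$ means that $\pi'$ is a prefix of $\pi$, possibly empty or equal to $\pi$. For $y\in\R^N$ and $S\subseteq N$ we put $y_S=\sum_{i\in S}y_i$. The symbol $\E_\pi$ denotes the average over full sequences.

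A \emph{TCG} is a function $v$ on $\Pi\cup\{\emptyset\}$ with $v(\emptyset)=0$ and $v(\pi')\le v(\pi)$ whenever $\pi'\sqsubseteq\pi$. It is \emph{simple} if its values lie in $\{0,1\}$. The \emph{contribution} of $i\in P(\pi)$ is $m_i(\pi)=v(\pi_i+i)-v(\pi_i)\ge0$, and $m_i(\pi)=0$ for $i\notin P(\pi)$. The \emph{extended Shapley value} is $\Sh=\Sh(v)=\E_\pi\,m(\pi)$. It is linear in $v$.

We fix a full sequence $\pi^*$ of maximum worth $v^*$ and put $m^*=m(\pi^*)$. A \emph{suffix} is the set of the last $k$ agents of $\pi^*$, for some $0\le k\le n$.

\begin{definition}[Mechanism]
A \emph{mechanism} assigns to each $\pi\in\Pi$ a vector $\phi(\pi)\in\R^N_{\ge0}$ that vanishes outside $P(\pi)$ and satisfies
\[
\text{(SE)}\ \ \phi_N(\pi)=v(\pi),\qquad
\text{(OIR)}\ \ \phi(\pi')\le\phi(\pi)\ \text{ for }\pi'\sqsubseteq\pi,
\]
where $\phi(\emptyset)=0$. Its \emph{reduction} is $\overline\phi=\E_\pi\,\phi(\pi)$. It is \emph{Shapley-fair}, or just \emph{fair}, if $\overline\phi=\Sh$. It satisfies \emph{I4OA} if $\phi(\pi)\le\phi(\pi^*)$ for all $\pi$.
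\end{definition}

Thus a mechanism divides each contribution, when it is made, among the agents present. Convex combinations of mechanisms are mechanisms. Mechanisms for two games add up to a mechanism for the sum of the games. The map $\pi\mapsto m(\pi)$ is a fair mechanism.

\begin{definition}[Cover and Basis]
A \emph{cover} is a vector $z\in\R^N_{\ge0}$ with $z_{P(\pi)}\ge v(\pi)$ for all $\pi$. Every cover has $z_N\ge v^*$. A cover with $z_N=v^*$ is a \emph{basis solution}, and a game that has one is \emph{basis-satisfiable}.
\end{definition}

By \citet[Lemma~1 and Theorem~1]{GDN}, mechanisms satisfying I4OA exist exactly in basis-satisfiable games, and they form the class \SeqShare{}. We use the name only in this sense.

\begin{definition}[Gap]
For a mechanism $\phi$, let $\widehat\phi_i=\max_{\pi}\phi_i(\pi)$. The \emph{gap} of $v$ is
\[
\gap(v)=\min_{\phi\text{ fair}}\ \sum_{i\in N}\bigl(\widehat\phi_i-\phi_i(\pi^*)\bigr)=\min_{\phi\text{ fair}}\ \widehat\phi_N-v^*.
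\]
\end{definition}

The minimum exists by compactness and does not depend on the choice of $\pi^*$. It is zero exactly when \SeqShare{} has a fair member. The gap is also the least outside bonus, paid on top of a fair mechanism when $\pi^*$ is completed, that makes $\pi^*$ a best sequence for everyone.

\begin{definition}[Convexity]
A TCG is \emph{convex} \citep{GDN} if
\[
v(\pi+i)-v(\pi)\le v(\pi'+i)-v(\pi')
\]
for all $\pi,\pi'\in\Pi$ with $P(\pi)\subseteq P(\pi')$ and $i\notin P(\pi')$. It is \emph{fully convex} if this also holds for $\pi=\emptyset$.
\end{definition}

Equivalently, $v$ is fully convex if $m_i(\pi)=f_i(P(\pi_i))$ for all $i\in P(\pi)$, where each $f_i$ is a nonnegative nondecreasing function on subsets of $N\setminus\{i\}$. When worth does not depend on the order, full convexity is classical convexity.

Full proofs of all numbered results are in the appendix.

\section{The Priority Class of Mechanisms}
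\label{sec:priority}

A \emph{ranking} $\sigma$ is a linear order of the agents, unrelated to their arrival. Its \emph{top sets} consist of the $k$ highest-ranked agents, for $1\le k\le n$.

\begin{definition}[Priority Mechanism]
Given a cover $z$ and a ranking $\sigma$, the mechanism $\rho^{z,\sigma}$ treats each arrival as follows. It visits the agents present, including the newcomer, from the highest rank to the lowest. Each agent $i$ receives as much of the remaining contribution as keeps her total at most $z_i$.
\end{definition}

The whole contribution is always paid. Indeed, when $j$ follows $\pi$, the available room is $z_{P(\pi+j)}-v(\pi)\ge v(\pi+j)-v(\pi)$. For $B\subseteq N$ define
\[
h_z(B,\pi)=\min_{\pi'\sqsubseteq\pi}\bigl\{z_{B\cap P(\pi')}+v(\pi)-v(\pi')\bigr\}.
\]

\begin{lemma}
\label{lem:priority}
Let $z$ be a cover. Every mechanism with $\widehat\phi\le z$ satisfies $\phi_B(\pi)\le h_z(B,\pi)$ for all $B$ and $\pi$. Equality holds if $\phi=\rho^{z,\sigma}$ and $B$ is a top set of $\sigma$.
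\end{lemma}
\begin{psketch}
After $\pi'$, the group $B$ holds at most $z_{B\cap P(\pi')}$, and at most $v(\pi)-v(\pi')$ is still to come. A top set loses money to other agents only when its present members are full.
\end{psketch}

\begin{lemma}
\label{lem:mix}
Let $y\in\R^N$ satisfy $y_N=\E_\pi v(\pi)$. Suppose that for each ranking $\sigma$ there is a mechanism $\phi^\sigma$ with $\overline{\phi^\sigma}_B\ge y_B$ for all top sets $B$ of $\sigma$. Then a convex combination of at most $n$ of the $\phi^\sigma$ has reduction $y$.
\end{lemma}
\begin{psketch}
A hyperplane separating $y$ from these reductions would fail for the ranking that sorts its coefficients.
\end{psketch}

\begin{theorem}
\label{thm:criterion}
Let $z$ be a cover of a TCG $v$. A vector $y$ is the reduction of a mechanism with $\widehat\phi\le z$ if and only if
\begin{equation}
\label{eq:border}
y_N=\E_\pi v(\pi)\qquad\text{and}\qquad y_B\le\E_\pi h_z(B,\pi)\quad\text{for all }B\subseteq N.
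\end{equation}
In that case a convex combination of at most $n$ priority mechanisms suffices. Consequently, the reductions of \SeqShare{} are the vectors that satisfy \eqref{eq:border} for some basis solution $z$. In particular, $\gap(v)=0$ if and only if some basis solution $z$ has $\Sh_B\le\E_\pi h_z(B,\pi)$ for all $B$.
\end{theorem}
\begin{psketch}
Lemma~\ref{lem:priority} gives necessity. Its equality case and Lemma~\ref{lem:mix} give sufficiency.
\end{psketch}

Taking $B=\{i\}$ and $\pi'=\pi$ recovers the necessary condition $\Sh_i\le z_i$ of \citet[Lemma~5]{GDN}. That condition alone is not enough.

\begin{example}
\label{ex:insufficient}
Let $n=3$, $v(12)=v(13)=v(132)=1$ and $v(123)=3/2$, with all other worths zero. The basis solution $(\frac12,\frac12,\frac12)$ dominates $\Sh=(0,\frac16,\frac14)$. However, a fair mechanism never pays agent $1$. Hence $\phi_2(12)=\phi_3(13)=1$, and $\gap(v)\ge\frac12$.
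\end{example}

\section{Covers in Fully Convex Games}
\label{sec:covers}

\citet{GDN} give a convex game with no basis solution. In it, $v(3)=4$ exceeds $v(13)-v(1)=3$, so it is not fully convex. Every such example must fail at the first arrival.

\begin{prop}
\label{prop:basis}
In a fully convex TCG, $m^*$ is a basis solution.
\end{prop}
\begin{psketch}
Moving a sequence to the front of $\pi^*$ does not lower the contribution of any other agent, and it cannot raise the total.
\end{psketch}

Fairness needs more than a cover. Each top set must have room to keep its own contributions.

\begin{definition}[Ranked Cover]
A \emph{$\sigma$-cover} is a vector $z\in\R^N_{\ge0}$ with $z_{B\cap P(\pi)}\ge m_B(\pi)$ for all $\pi\in\Pi$ and all top sets $B$ of $\sigma$.
\end{definition}

\begin{lemma}
\label{lem:ranked}
In any TCG, a $\sigma$-cover $z$ is a cover, and $\overline{\rho^{z,\sigma}}_B\ge\Sh_B$ for each top set $B$ of $\sigma$. If every ranking $\sigma$ has a $\sigma$-cover of total at most $K$, then some fair mechanism has $\widehat\phi_N\le K$.
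\end{lemma}
\begin{psketch}
Every term defining $h_z(B,\pi)$ is at least $m_B(\pi)$. Lemma~\ref{lem:mix} then applies, even though the cover changes with the ranking.
\end{psketch}

\begin{lemma}
\label{lem:covers}
For every fully convex TCG and every ranking $\sigma$:
\begin{enumerate}
\item[(a)] there is a $\sigma$-cover with $z_N\le e\,v^*$;
\item[(b)] there is a $\sigma$-cover with $z_R\le4m^*_R$ for every suffix $R$ and $z_i\le f_i(N\setminus\{i\})$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{psketch}
A dual solution puts weights on pairs consisting of a sequence and a top set. We turn it into one random arrival order by sampling these pairs, from the largest top set to the smallest. Each agent keeps a $1/e$ fraction of her dual value in expectation, which gives (a). Part (b) uses a different sampling rate on each suffix.
\end{psketch}

\section{\SeqShare{} and Shapley Fairness: The Exact Gap}
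\label{sec:gap}

To show that the factor $e$ is unavoidable, we first need a distribution on sets whose largest element is hard to single out. Write $[T]=\{1,\dots,T\}$.

\begin{lemma}
\label{lem:tree}
For every integer $d\ge2$ there are $T$ and a random $d$-element set $A\subseteq[T]$ such that, for every $X\subseteq[T]$,
\[
\Pr\bigl[A\cap X=\{\max A\}\bigr]\le\kappa_d:=\frac1d\Bigl(1-\frac1d\Bigr)^{d-1}+\frac1{d^2}.
\]
\end{lemma}
\begin{psketch}
Choose an interval at a random scale, cut it into $d$ equal parts, and take one point from each. At most scales, $X$ has nearly the same density in all the parts.
\end{psketch}

Put $r_d=(1-1/d)/(d\kappa_d)$. Then $r_d\to e$ as $d\to\infty$.

\begin{lemma}
\label{lem:hard}
For every $d\ge2$ there is a fully convex TCG with $v^*>0$ and with disjoint sets of agents $W$ and $D$, where $|D|=d$, such that:
\begin{enumerate}
\item[(i)] agents in $D$ always contribute zero, and $v(\pi)=0$ unless $D\subseteq P(\pi)$;
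\item[(ii)] every fair mechanism has $\widehat\phi_W\ge r_d\,v^*$.
\end{enumerate}
\end{lemma}
\begin{psketch}
Each value of $A$ is a worker who produces at level $\max A$ and is needed as a helper at the other levels in $A$. Nobody can both help and produce, so $v^*\le\kappa_d$. Null agents make the Shapley values of the lower levels so small that those levels cannot absorb the output of level $t$. Almost all of it must fit within the best rewards of the workers whose sets contain $t$. Each worker is counted at $d$ levels, so $\widehat\phi_W$ is at least about $1/d$.
\end{psketch}

\begin{theorem}
\label{thm:main}
Consider TCGs with $v^*>0$.
\begin{enumerate}
\item[(a)] For each $n\ge2$, the maximum of $\gap(v)/v^*$ over basis-satisfiable games with $n$ agents is $n-2$. A simple game attains it.
\item[(b)] The supremum of $\gap(v)/v^*$ over convex basis-satisfiable games, with any number of agents, is $e$.
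\item[(c)] The supremum of $\gap(v)/v^*$ over fully convex games, with any number of agents, is $e-1$.
\end{enumerate}
\end{theorem}
\begin{psketch}
Part (a) uses an explicit $\sigma$-cover and a game in which a null agent is indispensable. Part (c) combines Lemmas~\ref{lem:ranked}, \ref{lem:covers} and~\ref{lem:hard}. For (b), a convex game is a fully convex game plus the contribution of the first arrival. In a basis-satisfiable game, that contribution adds at most $v^*$ to the bound. Giving first-arrival contributions to the set $D$ shows that this addition is needed.
\end{psketch}

\subsection{A Guarantee for Every Agent}

The gap is a sum over agents. In fully convex games we can also protect each agent separately, without any bonus.

\begin{theorem}
\label{thm:agent}
Every fully convex TCG has a fair mechanism with
\[
\phi_i(\pi)\le6\,\phi_i(\pi^*)\qquad\text{for all }i\in N\text{ and }\pi\in\Pi.
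\]
The statement is false if $6$ is replaced by a constant smaller than $e$.
\end{theorem}
\begin{psketch}
The suffix bounds in Lemma~\ref{lem:covers}(b) let later agents of $\pi^*$ pass money to earlier ones, until each agent $i$ holds at least $(m_i^*+z_i)/5$. A recipient repays this money in expectation through the orders in which she arrives last. A priority mechanism divides everything else.
\end{psketch}

For convex basis-satisfiable games, no finite factor is possible.

\begin{example}
Let agents $1$ and $2$ contribute $1$ when they arrive first, and let agent $3$ contribute $1$ when she arrives third. All other contributions are zero. This game is convex, $v^*=2$, and $(1,1,0)$ is a basis solution. By SE and OIR, agents $1$ and $2$ receive at least $1$ whenever they are first. This uses up their Shapley values of $1/3$. So under a fair mechanism, one of them receives $0$ at $\pi^*$ and at least $1$ in another order.
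\end{example}

\section{Conclusions and Future Work}

We have identified the games in which I4OA and Shapley fairness coexist, and found the exact worst-case gap for basis-satisfiable games and for their simple, convex and fully convex subclasses.

The results assume a known, monotone, nonnegative worth function and nonnegative rewards. Our fair mechanisms come from linear programs of exponential size, and we make no claim of running time polynomial in $n$. The games that approach $e$ and $e-1$ are very large, so the gap for convex games with few agents may be much smaller. The best constant in Theorem~\ref{thm:agent} lies in $[e,6]$, and we have not determined it.

\appendix

\section{Appendix to Section~\ref{sec:priority}}

\subsection{Proof of Lemma~\ref{lem:priority}}
\begin{proof}
Let $\pi'\sqsubseteq\pi$. By OIR and SE, the vector $\phi(\pi)-\phi(\pi')$ is nonnegative and has total $v(\pi)-v(\pi')$. Also $\phi_B(\pi')\le z_{B\cap P(\pi')}$. Hence $\phi_B(\pi)\le z_{B\cap P(\pi')}+v(\pi)-v(\pi')$, which proves the inequality.

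Now let $\rho=\rho^{z,\sigma}$ and let $B$ be a top set. At every arrival, the present members of $B$ are served before all other agents. Therefore
\[
\rho_B(\pi+j)=\min\bigl\{\rho_B(\pi)+v(\pi+j)-v(\pi),\ z_{B\cap P(\pi+j)}\bigr\}.
\]
The function $h_z(B,\cdot)$ obeys the same recursion, and both vanish at the empty sequence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Put $y^\sigma=\overline{\phi^\sigma}$. By SE, $y^\sigma_N=y_N$. Suppose that $y$ is outside the convex hull of the $y^\sigma$. Then some $c\in\R^N$ has $c\cdot y>c\cdot y^\sigma$ for all $\sigma$. Label the agents so that $c_1\ge\dots\ge c_n$, and let $\sigma$ have top sets $[k]$. Summation by parts gives
\[
c\cdot(y^\sigma-y)=\sum_{k=1}^{n-1}(c_k-c_{k+1})\bigl(y^\sigma_{[k]}-y_{[k]}\bigr)\ge0,
\]
a contradiction. All these points lie in an affine space of dimension $n-1$, so Carath\'eodory's theorem writes $y$ as a convex combination of at most $n$ of them. Combine the mechanisms with the same coefficients.
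\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}
Averaging SE and the inequality of Lemma~\ref{lem:priority} shows that \eqref{eq:border} is necessary. Conversely, assume \eqref{eq:border}. For every $\sigma$ and every top set $B$ of $\sigma$, Lemma~\ref{lem:priority} gives $\overline{\rho^{z,\sigma}}_B=\E_\pi h_z(B,\pi)\ge y_B$. By Lemma~\ref{lem:mix}, a convex combination of at most $n$ of these mechanisms has reduction $y$. It is bounded by $z$, because each of them is.

For the remaining claims, we check that $\phi$ satisfies I4OA if and only if $\widehat\phi\le z$ for some basis solution $z$. By SE, $\widehat\phi$ is always a cover. Under I4OA it equals $\phi(\pi^*)$, so it is a basis solution. Conversely, if $\widehat\phi\le z$ and $z_N=v^*$, then SE forces $\phi(\pi^*)=z$, and I4OA follows.
\end{proof}

\section{Appendix to Section~\ref{sec:covers}}

\subsection{Proof of Proposition~\ref{prop:basis}}
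\begin{proof}
Clearly $m^*\ge0$ and $m^*_N=v^*$. Given $\pi\in\Pi$, append the missing agents in the order of $\pi^*$. Each appended agent $i$ follows all her predecessors in $\pi^*$, so she contributes at least $m_i^*$. Thus $v^*\ge v(\pi)+m^*_{N\setminus P(\pi)}$, that is, $m^*_{P(\pi)}\ge v(\pi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ranked}}
\begin{proof}
The top set $N$ shows that $z$ is a cover. Let $B$ be a top set and let $\pi'\sqsubseteq\pi$. We have $z_{B\cap P(\pi')}\ge m_B(\pi')$. Since contributions are nonnegative, we also have $v(\pi)-v(\pi')\ge m_B(\pi)-m_B(\pi')$. Adding these inequalities gives $h_z(B,\pi)\ge m_B(\pi)$. Lemma~\ref{lem:priority} and averaging yield $\overline{\rho^{z,\sigma}}_B\ge\Sh_B$.

Now let $z^\sigma$ be a $\sigma$-cover of total at most $K$, for each $\sigma$. By Lemma~\ref{lem:mix}, some convex combination $\phi=\sum_\sigma\alpha_\sigma\rho^{z^\sigma,\sigma}$ is fair. It satisfies $\widehat\phi\le\sum_\sigma\alpha_\sigma z^\sigma$, so $\widehat\phi_N\le K$.
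\end{proof}

\subsection{Proof of Lemma~\ref{lem:covers}}
\begin{proof}
Label the agents so that the top sets are $[1],\dots,[n]$. For a pair $J=(\pi,k)\in\Pi\times[n]$, put $C_J=P(\pi)\cap[k]$, and put $m_{iJ}=m_i(\pi)$ for $i\in C_J$. A $\sigma$-cover is a vector $z\ge0$ with
\begin{equation}
\label{eq:constraints}
z_{C_J}\ge\sum_{i\in C_J}m_{iJ}\qquad\text{for all }J.
\end{equation}

\emph{Step 1: dual weights.} List the pairs in a fixed order with $k$ nonincreasing. Let $\lambda_J\ge0$ be arbitrary weights, and put $\Lambda_i=\sum_{J:\,i\in C_J}\lambda_J$. For $i\in C_J$, let $a_{iJ}$ be the total weight of the pairs $J'$ listed before $J$ with $i\in C_{J'}$. The intervals $[a_{iJ},a_{iJ}+\lambda_J)$ partition $[0,\Lambda_i)$. Let $F_i$ equal $m_{iJ}$ on the interval of $J$, and $0$ on $[\Lambda_i,\infty)$. Then
\[
V(\lambda):=\sum_J\lambda_J\sum_{i\in C_J}m_{iJ}=\sum_{i\in N}\int_0^\infty F_i(a)\,da .
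\]

\emph{Step 2: a random order.} We claim that for every suffix $R$ and every $\theta>0$,
\begin{equation}
\label{eq:round}
\sum_{i\in R}\int_0^\infty F_i(a)\,\theta e^{-\theta a}\,da\le m^*_R .
\end{equation}
Declare each pair $J$ active independently with probability $1-e^{-\theta\lambda_J}$. Build a full sequence $\tau$, starting from the prefix of $\pi^*$ formed by $N\setminus R$. For $k=n,n-1,\dots,1$, do the following.
\begin{enumerate}
\item Go through the pairs $J=(\pi,k)$ in the listed order. If $J$ is active, append the members of $C_J$ that are still missing, in the order of $\pi$.
\item Append agent $k$ if she is still missing.
\end{enumerate}

Fix $i\in R$ and $J=(\pi,k)$ with $i\in C_J$. The probability that $J$ is the first active pair whose set contains $i$ is
\[
e^{-\theta a_{iJ}}\bigl(1-e^{-\theta\lambda_J}\bigr)=\int_{a_{iJ}}^{a_{iJ}+\lambda_J}\theta e^{-\theta a}\,da .
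\]
On this event, $i$ is still missing when $J$ is reached, because $i\le k$ and the second step has so far handled only agents larger than $k$. Each agent of $P(\pi_i)$ is either larger than $k$, and hence already placed, or belongs to $C_J$, and hence is placed before $i$. Full convexity gives $m_i(\tau)\ge m_{iJ}$.

For fixed $i$ these events are disjoint, and $m_i(\tau)\ge0$ always. So the left side of \eqref{eq:round} is at most the expectation of $m_R(\tau)$. Finally, $m_R(\tau)=v(\tau)-m^*_{N\setminus R}\le m^*_R$. This proves \eqref{eq:round}.

\emph{Step 3: part (a).} By linear programming duality, the least total of a $\sigma$-cover is the maximum of $V(\lambda)$ subject to $\lambda\ge0$ and $\Lambda_i\le1$ for all $i$. For such weights, $F_i$ vanishes outside $[0,1]$. Inequality \eqref{eq:round} with $R=N$ and $\theta=1$ gives $V(\lambda)/e\le v^*$.

\emph{Step 4: part (b).} Put $M_i=f_i(N\setminus\{i\})$. Attach nonnegative multipliers $\lambda_J$ to \eqref{eq:constraints}, $\beta_R$ to the constraints $z_R\le4m_R^*$, and $\xi_i$ to the constraints $z_i\le M_i$. Write $b_i=\sum_{R\ni i}\beta_R$. By Farkas' lemma, it suffices to prove
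\[
V(\lambda)\le4\sum_ib_im_i^*+\sum_i\xi_iM_i\qquad\text{whenever }\Lambda_i\le b_i+\xi_i\text{ for all }i.
\]
Since $F_i\le M_i$ and $F_i$ vanishes beyond $b_i+\xi_i$, we have $\int_{b_i}^\infty F_i\le\xi_iM_i$. It remains to bound the sum of the numbers $I_i=\int_0^{b_i}F_i$.

The numbers $b_i$ are nondecreasing along $\pi^*$, so $\{i:b_i>s\}$ is a suffix for each $s>0$. Apply \eqref{eq:round} to this suffix with $\theta=1/(2s)$, and keep only the range $a\le b_i$ of each integral:
\[
\sum_{i:\,b_i>s}\frac{e^{-b_i/(2s)}}{2s}\,I_i\le\sum_{i:\,b_i>s}m_i^* .
\]
Integrate over $s\in(0,\infty)$. The right side becomes $\sum_ib_im_i^*$. On the left, if $b_i>0$, the substitution $r=b_i/(2s)$ shows that the coefficient of $I_i$ is
\[
\int_0^{b_i}\frac{e^{-b_i/(2s)}}{2s}\,ds=\frac12\int_{1/2}^\infty\frac{e^{-r}}{r}\,dr>\frac14,
\]
since the last integral is the exponential integral $E_1(1/2)=0.559\ldots$. If $b_i=0$, then $I_i=0$. Hence $\sum_iI_i\le4\sum_ib_im_i^*$, as required.
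\end{proof}

\section{Appendix to Section~\ref{sec:gap}}

\subsection{Proof of Lemma~\ref{lem:tree}}
\begin{proof}
Let $L=d^6$ and $T=d^L$. Identify $[T]$, from left to right, with the leaves of the complete $d$-ary tree of depth $L$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$, and choose a node $a$ uniformly at depth $\ell$. Let its children be $a_1,\dots,a_d$, from left to right. Form $A$ by choosing one uniform leaf in the subtree of each child, independently.

Fix $X$, and let $p_a$ be the fraction of the leaves in the subtree of $a$ that lie in $X$. Given $a$, the event $A\cap X=\{\max A\}$ has probability
\[
p_{a_d}\prod_{j<d}(1-p_{a_j})\le p_a(1-p_a)^{d-1}+\sum_{j=1}^d|p_{a_j}-p_a| .
\]
The inequality holds because a product of numbers in $[0,1]$ is $1$-Lipschitz in each factor. The first term on the right is at most $\frac1d(1-\frac1d)^{d-1}$.

Let $q_\ell\in[0,1]$ be the mean of $p_a^2$ over the nodes at depth $\ell$. Since $p_a$ is the mean of the $p_{a_j}$,
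\[
\E\Bigl[\frac1d\sum_{j=1}^d(p_{a_j}-p_a)^2\Bigr]=\frac1L\sum_{\ell=0}^{L-1}(q_{\ell+1}-q_\ell)\le\frac1L .
\]
By the Cauchy--Schwarz inequality, $\E\sum_j|p_{a_j}-p_a|\le d/\sqrt L=d^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
\emph{Step 1: the game.} Take $T$ and $A$ from Lemma~\ref{lem:tree}. The set $W$ has one \emph{worker} $w$ for each possible value $A_w$ of $A$. Her weight is $\mu_w=\Pr[A=A_w]>0$, and her \emph{level} is $\max A_w$. For $t\in[T]$, let $W_t$ be the workers of level $t$, let $W_{<t}$ be those of smaller level, and let
\[
H_t=\{w\in W:t\in A_w\}\supseteq W_t.
\]
Define $n_T=d$, and $n_{t-1}=dT\,(|W|+n_t)!$ for $t=T,\dots,2$. Take nested sets of further agents $D_1\supseteq\dots\supseteq D_T$ with $|D_t|=n_t$. Put $N=W\cup D_1$, $D=D_T$, and
\[
Q_t=D_t\cup W_{<t}\cup(H_t\setminus W_t).
\]
Agents in $D_1$ always contribute zero. A worker $w$ of level $t$ contributes $\mu_w$ if all of $Q_t$ precedes her, and zero otherwise.

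These contributions are nondecreasing in the set of predecessors, so the game is fully convex. Since $Q_t\cap W_t=\emptyset$, a worker who arrives last contributes her weight. Hence $v^*>0$. Property (i) holds because $D\subseteq Q_t$ for every $t$.

\emph{Step 2: $v^*\le\kappa_d$.} Fix a sequence. Call a worker \emph{productive} if her contribution is positive, and let $X$ be the set of levels of productive workers. Let $w$ be productive, of level $t$, and suppose that $s\in A_w\cap X$ for some $s<t$. Choose a productive worker $w'$ of level $s$. Then $w\in H_s\setminus W_s\subseteq Q_s$, so $w$ precedes $w'$. But $w'\in W_{<t}\subseteq Q_t$, so $w'$ precedes $w$. This is impossible.

Thus every productive worker has $A_w\cap X=\{\max A_w\}$. By Lemma~\ref{lem:tree}, their total weight is at most $\kappa_d$.

\emph{Step 3: fair mechanisms.} Let $\phi$ be fair. We claim that for each $t\in[T]$,
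\begin{equation}
\label{eq:level}
\widehat\phi_{H_t}\ge\mu_{W_t}-\frac1{dT}.
\end{equation}
This is trivial if $W_t$ is empty, so assume that it is not. Fix an order of $W\cup D_t$ that lists $Q_t$ first and $W_t$ next. A uniform full sequence $\pi$ induces this order with probability $1/(|W|+n_t)!$.

When it does, let $\pi'$ be the prefix of $\pi$ that ends with the last member of $W_t$. All workers in $W_t$ are productive, so $v(\pi')\ge\mu_{W_t}$. Moreover, $P(\pi')\subseteq G_t\cup H_t$, where $G_t=D_1\cup W_{<t}$. By OIR and SE,
\[
\phi_{G_t}(\pi)\ge\phi_{G_t}(\pi')\ge\mu_{W_t}-\widehat\phi_{H_t}.
\]
Rewards on all other sequences are nonnegative, so fairness gives
\begin{equation}
\label{eq:absorb}
\mu_{W_t}-\widehat\phi_{H_t}\le(|W|+n_t)!\ \Sh_{G_t}.
\end{equation}
For $t=1$ we have $\Sh_{G_t}=0$. For $t\ge2$, a worker of level $s<t$ is productive only if she follows all of $D_s$. This has probability $1/(n_s+1)\le1/n_{t-1}$. The weights sum to one, so $\Sh_{G_t}\le1/n_{t-1}$. In both cases \eqref{eq:absorb} implies \eqref{eq:level}.

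Every worker lies in exactly $d$ of the sets $H_t$. Summing \eqref{eq:level} over $t$ gives $d\,\widehat\phi_W\ge1-1/d$. By Step~2, $\widehat\phi_W\ge r_d\kappa_d\ge r_dv^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We use the following fact twice. If $x$ is a basis solution, then
\begin{equation}
\label{eq:singles}
\sum_{i\in N}v(i)\le x_N=v^*.
\end{equation}

\emph{Part (a), upper bound.} Fix a ranking $\sigma$. Let $a$ be its lowest agent and $b$ its second lowest. Put $z_a=v(a)$, $z_b=v^*-v(a)$, and $z_i=v^*$ for all other $i$. Then $z\ge0$ and $z_N=(n-1)v^*$. By Lemma~\ref{lem:ranked}, it suffices to show that $z$ is a $\sigma$-cover.

Let $B$ be a top set, let $\pi\in\Pi$, and put $C=B\cap P(\pi)$. If $C$ is empty, then $m_B(\pi)=0$. Otherwise there are three cases.
\begin{itemize}
\item If $C$ contains both $a$ and $b$, or contains some other agent, then $z_C\ge v^*\ge m_B(\pi)$.
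\item If $C=\{a\}$, then $B=N$. So $\pi=(a)$ and $m_B(\pi)=z_a$.
\item If $C=\{b\}$, then $B\supseteq N\setminus\{a\}$, so $P(\pi)\subseteq\{a,b\}$. Thus $m_B(\pi)$ is $v(b)$ or $v(ab)-v(a)$. The first is at most $z_b$ by \eqref{eq:singles}, and the second is at most $z_b$ because $v(ab)\le v^*$.
\end{itemize}

\emph{Part (a), lower bound.} Let $v(\pi)=1$ if $\pi$ starts with agent $1$ and has length at least two, and let $v(\pi)=0$ otherwise. This game is simple, $v^*=1$, and $(1,0,\dots,0)$ is a basis solution. Since $\Sh_1=0$, a fair mechanism pays agent $1$ nothing on full sequences. By OIR it pays her nothing on any sequence. SE then gives $\phi_j(1j)=1$ for each $j\ne1$. Hence $\gap(v)\ge n-2$.

\emph{Part (c).} By Lemmas~\ref{lem:ranked} and~\ref{lem:covers}(a), every fully convex game has a fair mechanism with $\widehat\phi_N\le e\,v^*$. So $\gap(v)\le(e-1)v^*$. The games of Lemma~\ref{lem:hard} have $\gap(v)/v^*\ge r_d-1$, which tends to $e-1$.

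\emph{Part (b), upper bound.} Let $v$ be convex and basis-satisfiable, and put $u(\pi)=v(\pi)-v(\pi(1))$. In $u$, first arrivals contribute zero and all other contributions are those of $v$. So $u$ is a fully convex TCG, and its optimal worth is at most $v^*$. By part (c), $u$ has a fair mechanism $\psi$ with $\widehat\psi_N\le e\,v^*$.

Add to $\psi$ a payment of $v(i)$ to the first arrival $i$. This payment is a fair mechanism for $v-u$, so the sum $\phi$ is a fair mechanism for $v$. By \eqref{eq:singles}, $\widehat\phi_N\le(e+1)v^*$. Hence $\gap(v)\le e\,v^*$.

\emph{Part (b), lower bound.} Take $v$, $W$ and $D$ from Lemma~\ref{lem:hard}. Put $g=v^*/d$ and define
\[
u(\pi)=v(\pi)+g\cdot\mathbf 1[\pi(1)\in D].
\]
Only the contributions of first arrivals have changed, so $u$ is a convex TCG. Moving a member of $D$ to the front of a full sequence does not lower $v$, because she contributes zero and the predecessor sets of the others can only grow. So the optimal worth of $u$ is $u^*=v^*+g$.

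The vector equal to $u^*/d$ on $D$ and zero elsewhere is a basis solution of $u$. Indeed, a sequence containing all of $D$ is covered by $u^*$. By (i), any other sequence has worth $g\le u^*/d$ if it starts in $D$, and worth zero otherwise.

Let $\psi$ be a fair mechanism for $u$. By SE and OIR, a member of $D$ receives at least $g$ in every sequence that she starts. Subtracting this payment leaves a nonnegative $\phi$ that satisfies SE and OIR for $v$. It is fair for $v$, by linearity of the extended Shapley value. By (ii), $\widehat\psi_W=\widehat\phi_W\ge r_dv^*$. Also $\widehat\psi_D\ge dg=v^*$. Therefore
\[
\frac{\gap(u)}{u^*}\ge\frac{r_d+1}{1+1/d}-1,
\]
which tends to $e$ as $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agent}}
\begin{proof}
If the statement holds with a factor $\beta$, then summing over agents gives $\gap(v)\le(\beta-1)v^*$ for all fully convex games. Theorem~\ref{thm:main}(c) forces $\beta\ge e$.

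For the upper bound, label the agents so that $\pi^*=(1,\dots,n)$. The inequalities $\phi(\pi)\le6\phi(\pi^*)$ are preserved by convex combinations. By Lemma~\ref{lem:mix}, it suffices to find, for each ranking $\sigma$, a mechanism that satisfies them and has $\overline\phi_B\ge\Sh_B$ on the top sets of $\sigma$. Fix $\sigma$, and take $z$ from Lemma~\ref{lem:covers}(b).

\emph{Step 1: transfers.} There are numbers $\gamma_{ij}\ge0$, for $j\le i$, with
\[
\sum_{i\ge j}\gamma_{ij}=\tfrac15z_j\quad\text{for all }j,\qquad
\sum_{j\le i}\gamma_{ij}\le\tfrac45m_i^*\quad\text{for all }i.
\]
To find them, give each $i$ a budget of $\frac45m_i^*$. For $j=n,\dots,1$, draw $\frac15z_j$ from the budgets of the agents $i\ge j$. When $j$ is reached, those budgets still hold $\frac45\sum_{i\ge j}m_i^*-\frac15\sum_{i>j}z_i$. By the suffix bound, this is at least $\frac15z_j$.

\emph{Step 2: payments and repayments.} Let $p_i=(n-i)!/n!\le1/n$ be the probability that a uniform full sequence starts with $(1,\dots,i)$. Make the following payments.
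\begin{enumerate}
\item[(A)] When the arrival of $i$ completes the sequence $(1,\dots,i)$, pay $\gamma_{ij}$ to each $j<i$, and pay the rest of $m_i^*$ to $i$.
\item[(B)] When an agent $j<n$ arrives last in a full sequence, pay $np_i\gamma_{ij}$ to each $i>j$.
\end{enumerate}
No arrival falls under both rules. Rule (A) pays out the whole contribution. Rule (B) pays at most $z_j/5$, which is at most the contribution $f_j(N\setminus\{j\})$.

Let $\psi(\pi)$ be the vector of these payments accumulated along $\pi$, and put $u(\pi)=\psi_N(\pi)$. Then $u$ and $v-u$ are TCGs, and $\psi$ is a mechanism for $u$.

The mechanism $\psi$ is fair for $u$. To see this, compare it with paying each agent her own contribution in $u$. For $j<i$, rule (A) moves $\gamma_{ij}$ from $i$ to $j$ with probability $p_i$. Rule (B) moves $np_i\gamma_{ij}$ from $j$ to $i$ with probability $1/n$. The two transfers cancel in expectation.

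\emph{Step 3: the remainder.} Contributions in $v-u$ are at most those in $v$, so $z$ is a $\sigma$-cover of $v-u$. Let $\rho$ be the priority mechanism for $v-u$ with cover $z$ and ranking $\sigma$, and put $\phi=\psi+\rho$. This is a mechanism for $v$. By Lemma~\ref{lem:ranked}, every top set $B$ has
\[
\overline\phi_B\ge\Sh_B(u)+\Sh_B(v-u)=\Sh_B(v).
\]

\emph{Step 4: the factor.} Along $\pi^*$ only rule (A) contributes to $\psi$, and
\[
\psi_i(\pi^*)=m_i^*-\sum_{j\le i}\gamma_{ij}+\sum_{k\ge i}\gamma_{ki}\ge\frac{m_i^*+z_i}5 .
\]
Here the term $\gamma_{ii}$ appears in both sums and cancels.

Now fix any $\pi$. The payments of type (A) along $\pi$ are among those made along $\pi^*$, so they give agent $i$ at most $\psi_i(\pi^*)$. Rule (B) applies at most once and gives her at most $m_i^*$. The mechanism $\rho$ gives her at most $z_i$. Hence
\[
\phi_i(\pi)\le\psi_i(\pi^*)+m_i^*+z_i\le6\psi_i(\pi^*)\le6\phi_i(\pi^*).\qedhere
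\]
\end{proof}

\end{document}
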